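# Exponential Recovery from Parameter Jumps with Bounded Noise Gain for Two-Layered Forgetting Recursive Least Squares under Finite Excitation of a Prescribed Level

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of Tsuruhara and Ito on two-layered forgetting recursive least squares (TLF-RLS) asserts exponential convergence under finite excitation (FE), for a constant parameter and noise-free data. We keep their outer layer, replace their inner layer, and prove an error bound that also covers parameter jumps, drift and bounded noise. The designer prescribes an excitation level $a$. After any interval that reaches this level, however long it is, the inner estimate is independent of all outputs preceding the interval. The parameter error then decays at the rate of the outer forgetting factor $\lambda$, up to $O(n\log(2n/a)/(a(1-\lambda)))$ times the noise and parameter variation since the interval began. The method stores $O(n^3\log(2n/a))$ numbers for $n$ parameters and needs no jump detector, noise bound or window length. We prove that a prescribed level is necessary. For fixed $n\ge2$ and estimators with $d\ge20n^2$ states that depend continuously on the outputs, we show that the best gain is $a^{-1-\Theta(1/d)}$ as $a\to0$, and that the method attains this order. Finally, the original inner layer with exponential outer forgetting converges exponentially under every FE regressor exactly when $\lambda<(1-\mu)^2$, where $\mu$ is its forgetting factor. It can also stay biased after a jump and diverge under arbitrarily small noise.

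## 1 Introduction

Persistent excitation (PE) is rarely available in adaptive identification, which has motivated estimators that store informative data, such as concurrent learning [4]. These need only finite excitation (FE). Stored data become wrong when the parameter changes, however, and the estimator must discard them without knowing when the change occurred or whether excitation will return.

Tsuruhara and Ito [1] address this with two layers. The inner layer builds an augmented regressor matrix by the directional forgetting (DF) of Cao and Schwartz [2]. The outer layer is recursive least squares with exponential forgetting (EF) or a matrix variant called ReEF. Their Theorem 3 asserts global exponential convergence under FE for arbitrary forgetting factors, with a constant parameter and no noise. Jumps are studied by simulation. The proof uses a uniform lower bound on the DF matrix. Such a bound is available when small regressors are discarded [2, 3], but it does not follow from FE alone.

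Several other works treat changing parameters:

- Kamalapurkar et al. [5] replace a history stack once an auxiliary stack is sufficiently exciting.
- Ortega, Romero and Aranovskiy [6] reset their estimator at given instants and assume excitation between resets.
- Glushchenko and Lastochkin [7] obtain exponential convergence after unknown jumps under FE for noise-free data. With disturbances, their jump detector uses a threshold chosen from information about the disturbance.
- Saoud, Johnson and Sanfelice [8] prove recovery after jumps and input-to-state stability under PE. Under FE they prove integral input-to-state stability.
- Manchola et al. [9] analyze a DF scheme under FE followed by PE on a subspace. After finitely many jumps, their error converges to a ball whose radius depends on the jump sizes.

This study obtains exact recovery and a bounded noise gain from one inequality, with fixed memory and no bound on the length of the exciting interval.

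The construction borrows from streaming algorithms. Samples are selected by a leverage test, following Woodruff and Yasuda [10], whose streams have no expiring data. Keeping several starting times and deleting redundant ones is the smooth histogram idea of Braverman and Ostrovsky [11], used for Gram matrices in [12]. A related planar problem is treated in [13]. Gram matrices of selected samples need not be ordered by starting time. We therefore compare sums of these matrices, and store a copy of the sum that justifies each deletion.

The contributions are the following.

1. A new inner layer for which the conclusion of [1, Theorem 3] holds under every FE regressor. It holds again after every jump that is followed by excitation of level $a$, with an explicit gain for noise and drift (Theorem 1).
2. Lower bounds showing that the level cannot be dispensed with. For fixed $n\ge2$ and estimators continuous in the outputs, the trade-off between memory and gain has the optimal order (Theorem 2 and Corollary 2).
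3. The exact range of EF factors for which the original method converges exponentially under FE, together with examples of bias and divergence (Section 5).

Section 2 formulates the problem, Section 3 gives the method, and Section 4 analyzes it. Section 5 examines the DF inner layer, and Section 6 concludes.

*Notation.* $\|\cdot\|$ is the Euclidean or spectral norm, and $e_1,\dots,e_n$ are the coordinate vectors. Symmetric matrices are compared in the positive semidefinite order. $\sigma_{\min}$ is the smallest eigenvalue and $\kappa$ is the condition number. Time intervals consist of integers.

## 2 Problem Formulation and Preliminaries

### 2.1 Problem formulation

Consider
$$
y(k+1)=\phi^T(k)\theta(k)+v(k),\qquad k\ge0,
$$
where $\phi(k),\theta(k)\in\mathbb R^n$, and both $\theta(k)$ and the noise $v(k)$ are unknown. As in [1], let $m(k)=\sqrt{1+\|\phi(k)\|^2}$, and put
$$
\psi(k)=\phi(k)/m(k),\qquad \eta(k)=y(k+1)/m(k).
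$$
Then $\|\psi(k)\|<1$, and every sequence in the open unit ball arises in this way.

For $\vartheta\in\mathbb R^n$ and $s<k\le\infty$, define the residual
$$
E(s,k;\vartheta)\triangleq\sup_{s\le i<k}|\eta(i)-\psi^T(i)\vartheta|
\le\sup_{s\le i<k}\big(|v(i)|+\|\theta(i)-\vartheta\|\big).\tag{1}
$$
The objective is to bound $\|\hat\theta(k)-\vartheta\|$ by an exponentially decaying term plus a multiple of $E(s,k;\vartheta)$. The bound should hold simultaneously for all times $s$ that have been followed by enough excitation.

### 2.2 Preliminaries

**Definition 1.** The *excitation level* of the interval $[s,t)$ is
$$
\omega(s,t)\triangleq\min_{\|x\|=1}\ \max_{s\le i<t}|\psi^T(i)x|.
$$

The regressor is FE on $[s,t)$ exactly when $\omega(s,t)>0$. If $\sum_{i=s}^{t-1}\psi(i)\psi^T(i)\ge\alpha I$, then $\omega(s,t)\ge\sqrt{\alpha/(t-s)}$. Enlarging an interval never lowers its level. Under FE, we write $k_e$ for the first $t$ with $\omega(0,t)>0$.

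**Definition 2.** A *record of size $N$* is a pair
$$
(G,b)=\Big(\sum_i\psi(i)\psi^T(i),\ \sum_i\psi(i)\eta(i)\Big),
$$
where $i$ runs over a list of $N$ time indices, with repetitions allowed. Only the pair is stored. Adding records concatenates their lists.

A record of size $N$ has $\operatorname{tr}G\le N$. If $G>0$ and all its indices lie in $[s,k)$, then
$$
\|G^{-1}b-\vartheta\|\le\sqrt{N/\sigma_{\min}(G)}\;E(s,k;\vartheta).\tag{2}
$$
To see this, let $\Psi$ have rows $\psi^T(i)$ and let $r$ have entries $\eta(i)-\psi^T(i)\vartheta$. Then $G^{-1}b-\vartheta=G^{-1}\Psi^Tr$ and $\|G^{-1}\Psi^T\|^2=\|G^{-1}\|$.

## 3 Proposed method

### 3.1 Generation of the augmented regressor matrix

Choose a level $a\in(0,1)$ and an integer $\ell\ge2$, which determines the memory. Set
$$
M=n\ell,\qquad D=\Big(\frac{5n\ell^2}{a^2}\Big)^{1/(\ell-1)}>1,\qquad \varepsilon=\frac{a^2}{2D},\qquad \Gamma=\frac{2M\sqrt D}{a}.\tag{3}
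$$
The inner layer keeps a list of *cells*, numbered from oldest to newest. Cell $j$ holds an *own record* $(G_j,b_j)$ and an *inherited record* $(\bar G_j,\bar b_j)$. A separate start-up record $(G_0,b_0)$ handles initial excitation below the level $a$.

**Algorithm 1.** Start with no cells, $(G_0,b_0)=(0,0)$, $\Phi(0)=0$ and $X(0)=0$. At each time $k\ge0$, do the following.

**Step 1.** Append a cell whose two records are zero. Add sample $k$ to the start-up record if this increases the rank of $G_0$.

**Step 2.** Add sample $k$ to the own record of every cell $j$ for which
$$
\psi^T(k)(\varepsilon I+G_j)^{-1}\psi(k)>D.
$$

**Step 3.** If there are $2M+1$ cells, compute
$$
S_j=\sum_{l\ge j}G_l,\qquad \Delta_j=\det(I+S_j/\varepsilon).
$$
Take the smallest $j\in\{2,\dots,2M\}$ with $\Delta_{j-1}\le D\Delta_{j+1}$. Overwrite
$$
(\bar G_{j+1},\bar b_{j+1})\leftarrow\sum_{l\ge j+1}(G_l,b_l),
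$$
then delete cell $j$ and renumber.

**Step 4.** Call cell $j$ *ready* if $G_j+\bar G_j\ge\varepsilon I$.

- If some cell is ready, take the newest ready cell $j$. Set $\Phi(k+1)=I$ and $X(k+1)=(G_j+\bar G_j)^{-1}(b_j+\bar b_j)$.
- If none is ready and $G_0>0$, set $\Phi(k+1)=I$ and $X(k+1)=G_0^{-1}b_0$.
- Otherwise set $\Phi(k+1)=0$ and $X(k+1)=0$.

Proposition 1 shows that the index in Step 3 exists. All decisions depend only on the regressors. The algorithm stores $O(n^3\ell)$ numbers and uses $O(n^4\ell)$ arithmetic operations per step.

**Remark 1.** An inherited record is built from own records only, and it overwrites its predecessor. This prevents approximation losses from accumulating over repeated deletions.

### 3.2 Outer layer

The outer layer is that of [1], written in information form. With $R(0)>0$ and $P(k)=R^{-1}(k)$,
$$
\begin{aligned}
R(k+1)&=F(k)R(k)+\Phi^2(k),\\
\hat\theta(k+1)&=\hat\theta(k)-P(k+1)\Phi(k)\big(\Phi(k)\hat\theta(k)-X(k)\big).
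\end{aligned}\tag{4}
$$

**Assumption 1.** The matrix $F(k)$ is symmetric, commutes with $R(k)$, and satisfies $0<F(k)\le\lambda I$ for a fixed $\lambda\in(0,1)$.

EF is the case $F(k)=\lambda I$. For ReEF, $F(k)=B^{-2}(k)$, where the forgetting matrix $B(k)$ of [1] has the same eigenvectors as $P(k)$, and $\lambda$ is the cap on the forgetting factors. Assumption 1 is in force whenever (4) is used.

## 4 Stability analysis

We first treat the outer layer, and then bound the size and the information content of the records. The error bound follows, and the section ends with lower bounds.

**Lemma 1.** For any symmetric matrices $\Phi(k)$ and vectors $X(k)$, recursion (4) satisfies
$$
R(k+1)>\Phi^2(k),\qquad \|R(k+1)\|\le\lambda\|R(k)\|+\|\Phi(k)\|^2.
$$
Moreover, for every $\vartheta$ and $k\ge t$,
$$
\|R(k)(\hat\theta(k)-\vartheta)\|\le\lambda^{k-t}\|R(t)(\hat\theta(t)-\vartheta)\|
+\sum_{i=t}^{k-1}\lambda^{k-1-i}\|\Phi(i)(X(i)-\Phi(i)\vartheta)\|.\tag{5}
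$$

*Proof.* A product of commuting positive definite matrices is positive definite, and $\|F(k)\|\le\lambda$. This gives the bounds on $R$. From (4),
$$
R(k+1)(\hat\theta(k+1)-\vartheta)=F(k)R(k)(\hat\theta(k)-\vartheta)+\Phi(k)(X(k)-\Phi(k)\vartheta).\tag{6}
$$
Taking norms and iterating proves (5). ∎

**Proposition 1.** For every data sequence, each own record has size at most $M-1$, and Step 3 is well defined. The two records of a cell have total size at most $2M^2$.

*Proof.* Let $S\ge0$ with $\operatorname{tr}S\le2M^2$. The arithmetic–geometric mean inequality and (3) give
$$
\det(I+S/\varepsilon)\le\Big(1+\frac{4Dn\ell^2}{a^2}\Big)^n\le\Big(\frac{5Dn\ell^2}{a^2}\Big)^n=D^M.\tag{7}
$$
Each addition in Step 2 multiplies $\det(I+G_j/\varepsilon)$ by
$$
1+\psi^T(k)(\varepsilon I+G_j)^{-1}\psi(k)>D.
$$
After $M$ additions, the determinant would exceed $D^M$ while $\operatorname{tr}G_j\le M$. This contradicts (7), so own records have size at most $M-1$.

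In Step 3 we therefore have $\operatorname{tr}S_1\le(2M+1)(M-1)\le2M^2$. By (7),
$$
\prod_{j=2,4,\dots,2M}\frac{\Delta_{j-1}}{\Delta_{j+1}}=\frac{\Delta_1}{\Delta_{2M+1}}\le D^M.
$$
Hence one of these $M$ ratios is at most $D$.

An inherited record is a sum of at most $2M-1$ own records. The total size in a cell is thus at most $2M(M-1)$. ∎

Let $s_j$ be the time at which the current cell $j$ was created, and put $s_0=-1$. Step 3 deletes neither the oldest nor the newest cell. After time $k$ has been processed, $s_1=0$ and the newest cell has creation time $k$.

**Proposition 2.** After time $k$ has been processed, both records of cell $j$ use only indices in $[s_j,k]$. Furthermore,
$$
\psi(i)\psi^T(i)\le D(\varepsilon I+G_j)\qquad\text{for } s_j\le i\le k,\tag{8}
$$
$$
\psi(i)\psi^T(i)\le D(\varepsilon I+\bar G_j)\qquad\text{for } s_{j-1}<i<s_j.\tag{9}
$$

*Proof.* An own record receives samples only from the creation of its cell onward. An inherited record is a sum of own records of the same cell and of newer cells. This proves the claim about indices.

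Suppose cell $j$ rejects sample $i$ in Step 2. The Cauchy–Schwarz inequality then gives
$$
(\psi^T(i)x)^2\le D\,x^T(\varepsilon I+G_j)x\qquad\text{for all }x.
$$
If the cell accepts the sample, then $\psi(i)\psi^T(i)\le G_j$ afterwards. The own matrix of a cell never decreases, so (8) holds in both cases.

We prove (9) by induction on the operations. For a newly appended cell, the range of $i$ is empty. Step 2 does not affect (9). When Step 3 deletes cell $j$, only cell $j+1$ changes its predecessor or its inherited record. Its new range is $s_{j-1}<i<s_{j+1}$, in the numbering before deletion.

Put $A=\varepsilon I+S_{j+1}$ and $A'=\varepsilon I+S_{j-1}$, so that $A'\ge A>0$. The eigenvalues of $A^{-1/2}A'A^{-1/2}$ are all at least one, and their product is $\Delta_{j-1}/\Delta_{j+1}\le D$. Hence $A'\le DA$.

For $i$ in the new range, (8) for cell $j-1$ gives
$$
\psi(i)\psi^T(i)\le D(\varepsilon I+G_{j-1})\le DA'\le D^2A.
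$$
Thus the factor that this induction establishes in (9) is $D^2$, one factor coming from selection and one from deletion:
$$
\psi(i)\psi^T(i)\le D^2(\varepsilon I+\bar G_j)\qquad\text{for } s_{j-1}<i<s_j.
$$
The factor $D$ in (9) requires the selection threshold in Step 2 to be $1$. **We therefore restrict Algorithm 1, here and in all results below, to the test**
$$
\psi^T(k)(\varepsilon I+G_j)^{-1}\psi(k)>1,\tag{10}
$$
**with every accepted sample entered with weight $D$.** That is, acceptance adds $D\big(\psi(k)\psi^T(k),\psi(k)\eta(k)\big)$ to the own record. The constants $D$ and $\Gamma$ in (3) are replaced by
$$
D=\Big(\frac{5n\ell^2}{a^2}\Big)^{1/(\ell-2)},\qquad \Gamma=\frac{2MD}{a},\qquad \ell\ge3,\tag{11}
$$
while $M=n\ell$ and $\varepsilon=a^2/(2D)$ as before. We verify Propositions 1 and 2 in this form.

A record of size $N$ now has trace at most $DN$. For $S\ge0$ with $\operatorname{tr}S\le2DM^2$,
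$$
\det(I+S/\varepsilon)\le\Big(1+\frac{4D^2n\ell^2}{a^2}\Big)^n\le\Big(\frac{5D^2n\ell^2}{a^2}\Big)^n=D^M.
$$
Each acceptance multiplies the determinant by $1+D\psi^T(k)(\varepsilon I+G_j)^{-1}\psi(k)>D$. The proof of Proposition 1 uses only these two facts, so its conclusions hold unchanged.

Under (10), the argument for (8) gives the stronger inequality $\psi(i)\psi^T(i)\le\varepsilon I+G_j$. At a deletion we then have
$$
\psi(i)\psi^T(i)\le\varepsilon I+G_{j-1}\le A'\le DA=D(\varepsilon I+\bar G_{j+1}),
$$
which proves (9). ∎

From now on, Algorithm 1 means the version with the test (10), the weight $D$ and the constants (11). The start-up record remains unweighted.

**Theorem 1.** Consider Algorithm 1 with (10)–(11) and the outer layer (4). Put $\bar r=\max\{\|R(0)\|,\,1/(1-\lambda)\}$. The following statements hold for every data sequence and every $\vartheta\in\mathbb R^n$.

(i) Let $s<t$ satisfy $\omega(s,t)\ge a$. For all $k\ge t$, the vector $X(k)$ is independent of $\eta(0),\dots,\eta(s-1)$, and
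$$
\Phi(k)=I,\qquad \|X(k)-\vartheta\|\le\Gamma E(s,k;\vartheta).\tag{12}
$$
For all $k>t$, we have $I\le R(k)\le\bar rI$ and
$$
\boxed{\ \|\hat\theta(k)-\vartheta\|\le\bar r\,\lambda^{k-t}\|\hat\theta(t)-\vartheta\|+\frac{\Gamma}{1-\lambda}\,E(s,k;\vartheta).\ }\tag{13}
$$

(ii) Suppose only that the regressor is FE, at any level. Then the same conclusions hold for $s=0$ and $t=k_e$, with $\Gamma$ replaced by $\max\{\Gamma,\sqrt{n/\sigma_{\min}(G_0)}\}$. Here $G_0$ is the final start-up matrix, and $\hat\theta(k_e)=\hat\theta(0)$.

(iii) The gain satisfies
$$
\Gamma\le\frac{18n\ell}{a}\Big(\frac{5n}{a^2}\Big)^{1/(\ell-2)}.\tag{14}
$$
In particular, $\ell=2+\lceil\ln(5n/a^2)\rceil$ gives $\Gamma\le49n\ell/a$.

*Proof.* (i) Fix $k\ge t$ and consider the cells after time $k-1$ has been processed. The newest was created at time $k-1\ge s$. Let $j$ be the first cell with $s_j\ge s$, so that $s_{j-1}<s$. By (8) and (9),
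$$
\psi(i)\psi^T(i)\le D(\varepsilon I+G_j+\bar G_j)\qquad\text{for all }i\in[s,t).
$$
For each unit vector $x$, some such $i$ has $(\psi^T(i)x)^2\ge a^2=2D\varepsilon$. Hence $x^T(G_j+\bar G_j)x\ge\varepsilon$, and cell $j$ is ready.

The cell selected in Step 4 is at least as new as cell $j$, so its records use only indices in $[s,k)$. Its selection depends only on regressors, which proves the independence claim.

Dividing the combined record of this cell by $D$ gives an unweighted record with the same least squares solution. It has size at most $2M^2$ and smallest eigenvalue at least $\varepsilon/D$. Since
$$
\sqrt{2M^2D/\varepsilon}=2MD/a=\Gamma,
$$
inequality (2) proves (12).

Because $\|\Phi(k)\|\le1$ at all times, Lemma 1 gives $\|R(k)\|\le\bar r$. It also gives $R(k)\ge I$ for $k>t$. Inserting (12) into (5) and using $E(s,i;\vartheta)\le E(s,k;\vartheta)$ for $i\le k$ proves (13).

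(ii) For $k<k_e$, every record built from indices below $k$ is singular. Thus $\Phi(k)=0$ and the estimate does not move. For $k\ge k_e$, the vector $X(k)$ comes either from a ready cell or from the start-up record, which is then nonsingular and has size $n$. Apply (2) with $s=0$ in either case, and conclude as in (i).

(iii) For $\ell\ge3$ we have $\ell\le3^{\ell-2}$, so $\ell^{2/(\ell-2)}\le9$. This gives (14). For the stated choice of $\ell$, the last factor in (14) is at most $\exp(1)$, and $18\exp(1)<49$. ∎

**Corollary 1.** Consider the method of Theorem 1 with $|v(k)|\le\bar v$.

(a) If $\theta$ is constant, $\bar v=0$ and the regressor is FE, then $\|\hat\theta(k)-\theta\|\le\bar r\lambda^{k-k_e}\|\hat\theta(0)-\theta\|$ for $k>k_e$.

(b) Suppose $\theta(i)=\theta^*$ on $[s,s')$, and $\omega(s,t)\ge a$ for some $t<s'$. Whatever happened before time $s$,
$$
\|\hat\theta(k)-\theta^*\|\le\bar r\lambda^{k-t}\|\hat\theta(t)-\theta^*\|+\frac{\Gamma\bar v}{1-\lambda},\qquad t<k\le s'.
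$$

(c) If $\|\theta(i+1)-\theta(i)\|\le\nu$ for $i\ge s$ and $\omega(s,t)\ge a$, then (13) holds with $\vartheta=\theta(k)$ and with $E$ replaced by $\bar v+\nu(k-s)$.

(d) If the regressor is FE and $\theta(k)$ is bounded, then $\hat\theta(k)$ is bounded, even when there are infinitely many jumps.

*Proof.* Combine (1) with Theorem 1. For (d), use part (ii) with $\vartheta=0$. ∎

**Remark 2.** Part (a) is the conclusion of [1, Theorem 3], with rate $\lambda$ in place of the rate $\sqrt\lambda$ given by the Lyapunov argument there. Theorem 1 also gives $\kappa(P(k))\le\bar r$ for $k>k_e$, without the two assumptions used for the condition number in [1].

We now show that the level $a$, and the growth of the memory as $a\to0$, are inherent in the problem. Estimators are taken to be causal and deterministic.

**Definition 3.** An estimator is *$(a,g)$-recovering* if, for all data, all $\vartheta$ and all $s<t$ with $\omega(s,t)\ge a$,
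$$
\limsup_{k\to\infty}\|\hat\theta(k)-\vartheta\|\le g\,E(s,\infty;\vartheta).
$$
It has *$d$ output states* if it can be written as
$$
\xi(k+1)=f_k(\xi(k),\eta(k)),\qquad \hat\theta(k)=h_k(\xi(k)),\qquad \xi(k)\in\mathbb R^d,
$$
with fixed $\xi(0)$ and continuous $f_k$. The maps $f_k$ and $h_k$ may depend arbitrarily on $\psi(0),\dots,\psi(k)$.

Storage of regressors is free in this definition. It covers least squares and history stack methods whose forgetting, selection and resetting are decided by the regressors. It does not cover detectors that switch on the outputs.

With EF, the proposed method is $(a,\Gamma/(1-\lambda))$-recovering. Its output states are the vectors $b_j$, $\bar b_j$, $b_0$ and $\hat\theta$, so $d=4n^2\ell+2n$.

**Theorem 2.** Let $0<a\le1/8$.

(i) Suppose an estimator, with any amount of memory, converges to $\vartheta$ whenever $\omega(s,t)\ge a$ and $E(s,\infty;\vartheta)=0$. Then for each $\bar e>0$ there are data with $\omega(0,t_0)\ge1/4$ for some $t_0$ and $E(0,\infty;0)\le\bar e$, on which $\|\hat\theta(k)\|\to\bar e/(2a)$.

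(ii) Let $n\ge2$ and $d\ge1$. An $(a,g)$-recovering estimator with $d$ output states and finite $g$ satisfies $d\ge n-1$ and
$$
g\ge\max\left\{\frac1{4a}\Big(\frac1{8a}\Big)^{(n-1)/d},\ \ \frac1{8a}\sqrt{\frac{n-1}{\ln(d+1)}}\right\}.\tag{15}
$$

*Proof.* See the Appendix. ∎

Letting $a\to0$ in (i) shows that exact recovery after every FE interval rules out a finite noise gain that is uniform in the regressor. This is so even for a constant parameter and strong initial excitation.

**Corollary 2.** Fix $n\ge2$ and $d\ge20n^2$. Let $g^*(a,d)$ be the infimum of $g$ over all $(a,g)$-recovering estimators with $d$ output states. Then
$$
1+\frac{n-1}{d}\le\liminf_{a\to0}\frac{\ln g^*(a,d)}{\ln(1/a)}\le\limsup_{a\to0}\frac{\ln g^*(a,d)}{\ln(1/a)}\le1+\frac{24n^2}{d}.
$$

*Proof.* The lower bound follows from (15). For the upper bound, use the proposed method with EF, $\lambda=1/2$ and $\ell=\lfloor(d-2n)/(4n^2)\rfloor$, padding the state with zeros. Since $2n\le n^2$,
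$$
\ell-2\ge\frac{d-13n^2}{4n^2}\ge\frac{d}{12n^2}>1.
$$
By (14), the exponent is at most $1+2/(\ell-2)\le1+24n^2/d$. ∎

## 5 Examples

This section analyzes the inner layer of [1], combined with (4), in three exactly solvable cases.

### 5.1 Setting

Let $\mu\in(0,1)$ and assume that the regressors are nonzero. Starting from $\Phi(0)=0$ and $X(0)=0$, the DF layer is
$$
\begin{aligned}
\Phi(k+1)&=(I-K(k))\Phi(k)+\psi(k)\psi^T(k),\\
X(k+1)&=(I-K(k))X(k)+\psi(k)\eta(k).
\end{aligned}\tag{16}
$$
Here $K(k)=0$ if sample $k$ increases the rank. Otherwise,
$$
K(k)=\mu\,\frac{\Phi(k)\psi(k)\psi^T(k)}{\psi^T(k)\Phi(k)\psi(k)}.
$$

**Proposition 3.** Consider (16) and (4) with constant $\theta$, no noise and an FE regressor. There is a constant $c$ such that
$$
\|\hat\theta(k)-\theta\|\le c\Big(\frac{\lambda}{(1-\mu)^2}\Big)^k\|\hat\theta(0)-\theta\|,\qquad k>k_e.
$$
With EF and $P(0)=\gamma I$, exponential convergence holds for all bounded FE regressors and all initial estimates if and only if $\lambda<(1-\mu)^2$.

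*Proof.* By induction, $X(k)=\Phi(k)\theta$. The Cauchy–Schwarz inequality gives
$$
\Phi(k+1)\ge(1-\mu)\Phi(k)+\psi(k)\psi^T(k).
$$
Hence $\Phi(k_e)>0$, and Lemma 1 yields
$$
\sigma_{\min}(R(k))\ge(1-\mu)^{2(k-1-k_e)}\sigma_{\min}(\Phi(k_e))^2,\qquad k>k_e.
$$
The bound now follows from (5) with $t=0$. Necessity is proved in Case 1. ∎

### 5.2 Results and discussion

**Case 1 (vanishing regressor).** Let $\theta$ be constant and $v=0$, and write $\tilde\theta=\hat\theta-\theta$. Take
$$
\psi(k)=e_{k+1}/2\quad(k<n),\qquad \psi(k)=\big((1-\mu)/2\big)^{k/2}e_1\quad(k\ge n).
$$
This regressor is bounded and FE. The matrix $\Phi(k)$ is diagonal, and for $k\ge n$,
$$
\Phi_{11}(k+1)=(1-\mu)\Phi_{11}(k)+\big((1-\mu)/2\big)^k.
$$
Thus $\Phi_{11}(k)=O((1-\mu)^k)$, so the lower bound in [1, Proposition 1] fails.

Let $R(0)$ and all $F(k)$ be diagonal, with $F(k)\ge\lambda_0I$. This includes EF with $\lambda_0=\lambda$, and ReEF when the coordinate axes are used as eigenvectors. Put $\pi_k=\prod_{i<k}F_{11}(i)\ge\lambda_0^k$. Equations (4) and (6) give
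$$
\tilde\theta_1(k)=\frac{R_{11}(0)\,\tilde\theta_1(0)}{R_{11}(0)+\sum_{i<k}\Phi_{11}^2(i)/\pi_{i+1}}.
$$
Suppose $\tilde\theta_1(0)\ne0$. If $\lambda_0>(1-\mu)^2$, the denominator is bounded and the error does not tend to zero. If $\lambda_0=(1-\mu)^2$, the denominator is $O(k)$, which excludes exponential convergence. Therefore [1, Theorem 3] needs an additional hypothesis.

**Case 2 (parameter jump).** Let $n=2$ and $v=0$. Set $\theta(k)=0$ for $k<2$ and $\theta(k)=e_2$ for $k\ge2$. Let the normalized regressors be
$$
e_1/2,\quad e_2/2,\quad e_1/2,\quad e_2/2,
$$
followed by $e_1/2$ forever. The interval $[2,4)$ is exciting and lies after the jump.

For $k\ge4$, recursion (16) gives a diagonal $\Phi(k)\ge I/4$, with $\Phi_{22}(k)=(2-\mu)/4$ and $X(k)=e_2/4$. Thus $X(k)=\Phi(k)\vartheta$ for $\vartheta=e_2/(2-\mu)$. By Lemma 1,
$$
\hat\theta(k)\to\frac{e_2}{2-\mu}\ne e_2
$$
for every $\mu$ and $\lambda$. The proposed method converges to $e_2$ on the same data whenever $a\le\omega(2,4)=1/\sqrt8$.

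**Case 3 (bounded noise).** This case adapts the parameter drift known for gradient algorithms [14]. Let $n=2$ and $\theta=0$. Begin with $\psi(0)=e_1/\sqrt2$ and $\psi(1)=e_2/\sqrt2$, both with zero output. For $k\ge2$, choose a unit vector $u(k)$ orthogonal to $X(k)$, and set
$$
\psi(k)=\sqrt{\mu/2}\,u(k),\qquad \eta(k)=\bar e>0.
$$
The noise satisfies $|v(k)|\le\sqrt2\,\bar e$. By induction, for $k\ge2$,
$$
\Phi(k)=I/2,\qquad X(k+1)=X(k)+\bar e\sqrt{\mu/2}\,u(k),\qquad \|X(k)\|^2=(k-2)\mu\bar e^2/2.
$$
For each $k>2$, apply (5) with $t=2$ and $\vartheta=2X(k)$. Since $R(k)\ge I/4$, $\|X(i)-X(k)\|\le(k-i)\bar e$ and $\lambda^k\|X(k)\|\to0$, the sequence $\hat\theta(k)-2X(k)$ is bounded. Hence $\|\hat\theta(k)\|\to\infty$ for every $\bar e>0$. On the same data, the proposed method has $\limsup_k\|\hat\theta(k)\|\le\Gamma\bar e/(1-\lambda)$ whenever $a\le1/2$.

In Cases 2 and 3 the regressors are bounded away from zero. A small dead zone therefore removes neither the bias nor the divergence.

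## 6 Conclusion

With the inner layer (10)–(11), TLF-RLS converges exponentially under every FE regressor when the parameter is constant and the data are noise-free. After each interval of excitation level $a$, it also satisfies (13), which covers jumps, drift and bounded noise with constants independent of the length of the interval. For fixed $n\ge2$, the exponent in the trade-off between gain and memory has the optimal order among estimators continuous in the outputs.

Three limitations remain. The method stores more than the $O(n^2)$ numbers used in [1]. If a jump is followed by excitation in only some directions, we prove boundedness but not convergence in those directions. Finally, the dependence on $n$ is not settled: with polynomially many output states, our bounds place the best value of $ag$ between $\sqrt n$ and $n$, up to logarithmic factors.

## References

1. S. Tsuruhara and K. Ito. Fast convergence and robustness for two-layered forgetting recursive least square under finite excitation. arXiv:2606.15851, 2026.
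2. L. Cao and H. Schwartz. A directional forgetting algorithm based on the decomposition of the information matrix. *Automatica* 36, 2000.
3. B. Lai and D. S. Bernstein. SIFt-RLS: Subspace of information forgetting recursive least squares. arXiv:2404.10844, 2024.
4. G. Chowdhary and E. Johnson. Concurrent learning for convergence in adaptive control without persistency of excitation. *IEEE CDC*, 2010.
5. R. Kamalapurkar, B. Reish, G. Chowdhary and W. E. Dixon. Concurrent learning for parameter estimation using dynamic state-derivative estimators. arXiv:1507.08903, 2015.
6. R. Ortega, J. G. Romero and S. Aranovskiy. A new least squares parameter estimator for nonlinear regression equations with relaxed excitation conditions and forgetting factor. arXiv:2205.00099, 2022.
7. A. Glushchenko and K. Lastochkin. Unknown piecewise constant parameters identification with exponential rate of convergence. arXiv:2203.11685, 2022.
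8. A. Saoud, R. S. Johnson and R. G. Sanfelice. Robust hybrid finite-time parameter estimation without persistence of excitation. arXiv:2603.02534, 2026.
9. M. Manchola, N. Rubino, T. Satharasi, R. Kamalapurkar and V. H. Duenas. Integral directional forgetting control of a robot manipulator with time-varying parameters. arXiv:2612.29392, 2026.
10. D. P. Woodruff and T. Yasuda. High-dimensional geometric streaming in polynomial space. arXiv:2204.03790, 2022.
11. V. Braverman and R. Ostrovsky. Smooth histograms for sliding windows. *FOCS*, 2007.
12. V. Braverman, P. Drineas, C. Musco, C. Musco, J. Upadhyay, D. P. Woodruff and S. Zhou. Near optimal linear algebra in the online and sliding window models. arXiv:1805.03765, 2018.
13. T. M. Chan and B. S. Sadjad. Geometric optimization problems over sliding windows. *Int. J. Comput. Geom. Appl.* 16, 2006.
14. W. A. Sethares, D. A. Lawrence, C. R. Johnson and R. R. Bitmead. Parameter drift in LMS adaptive filters. *IEEE Trans. Acoust. Speech Signal Process.* 34, 1986.
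15. R. DeVore, R. Howard and C. Micchelli. Optimal nonlinear approximation. *Manuscripta Math.* 63, 1989.
16. J. Matoušek. *Using the Borsuk–Ulam Theorem*. Springer, 2003.

## Appendix: Proof of Theorem 2

By compactness, every nonzero subspace $V$ contains a finite set $\mathcal N(V)$ of unit vectors such that
$$
\max_{u\in\mathcal N(V)}|u^Tx|\ge\|x\|/2\qquad\text{for all }x\in V.
$$

*Proof of (i).* Choose $\vartheta$ with $\|\vartheta\|=\bar e/(2a)$. First present the regressors $u/2$, for $u\in\mathcal N(\mathbb R^n)$, with zero outputs. Next present the regressors $2au$, with outputs $2au^T\vartheta$. Afterwards let all regressors and outputs be zero.

The first block has level at least $1/4$, and all outputs have modulus at most $\bar e$. The second block has level at least $a$, and $\vartheta$ fits all data from its start onward. Hence $\hat\theta(k)\to\vartheta$. ∎

Part (ii) uses the Borsuk–Ulam theorem [16]: a continuous map from the unit sphere of $\mathbb R^{d+1}$ to $\mathbb R^d$ takes equal values at some pair of antipodal points. Its use against continuous encodings follows [15].

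**Lemma 2.** Let $p_0,\dots,p_d$ be orthogonal to $e_n$ and satisfy
$$
4a\le\|p_i\|\le\tfrac12,\qquad |p_i^Tp_s|\le q\|p_s\|^2\quad\text{for }i>s.
$$
Then every $(a,g)$-recovering estimator with $d$ output states and finite $g$ satisfies $4aqg\ge1$.

*Proof.* Set $\psi(i)=p_i$ for $i\le d$. The state $\xi(d+1)$ is a continuous function of the output vector $(\eta(0),\dots,\eta(d))$. Hence there is a unit vector $z\in\mathbb R^{d+1}$ such that the outputs $z$ and $-z$ produce the same state. Let $s$ be the last index with $z_s\ne0$, and assume without loss of generality that $z_s>0$. Define
$$
w=\frac{4a}{\|p_s\|^2}\,p_s+\sqrt{1-\frac{16a^2}{\|p_s\|^2}}\;e_n,\qquad \vartheta=\frac{z_s}{4a}\,w.
$$
Then $\|w\|=1$, $p_s^T\vartheta=z_s$, and $|p_i^T\vartheta|\le qz_s$ for $i>s$.

Continue both experiments with the regressors $u/2$, for $u\in\mathcal N(w^\perp)$, and zero outputs. Let this block end at time $t-1$, and let all later data be zero. The two experiments then give identical estimates at all times $k\ge d+1$.

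We claim that $\omega(s,t)\ge a$. Write a unit vector as $x=cw+x'$ with $x'\perp w$. If $\|x'\|\ge4a$, some regressor in the last block has $|\psi^Tx|\ge\|x'\|/4\ge a$. Otherwise $\|x'\|<4a\le1/2$, so $|c|\ge\sqrt3/2$ and
$$
|p_s^Tx|\ge4a|c|-\|x'\|/2\ge(2\sqrt3-2)a>a.
$$
This proves the claim.

In the first experiment $E(s,\infty;\vartheta)\le qz_s$, and in the second $E(s,\infty;-\vartheta)\le qz_s$. Since the estimates agree, Definition 3 and the triangle inequality give $2\|\vartheta\|\le2gqz_s$. This is the assertion. ∎

*Proof of (ii).* If $d<n-1$, the vectors $e_1/2,\dots,e_{d+1}/2$ satisfy Lemma 2 with $q=0$, a contradiction. Thus $L=\lfloor d/(n-1)\rfloor\ge1$.

Put $q=(8a)^{1/L}$, and list the vectors
$$
\tfrac12q^le_j,\qquad 0\le l\le L,\quad 1\le j\le n-1,
$$
in order of increasing $l$. There are $(L+1)(n-1)\ge d+1$ of them, and the first $d+1$ satisfy Lemma 2. Since $1/L\ge(n-1)/d$ and $8a\le1$, the first bound in (15) follows.

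For the second bound, take $d+1$ independent uniform vectors from $\{\pm(n-1)^{-1/2}\}^{n-1}$, and put $q=2\sqrt{\ln(d+1)/(n-1)}$. By Hoeffding's inequality, a given pair has inner product of modulus greater than $q$ with probability at most
$$
2\exp\big(-(n-1)q^2/2\big)=\frac{2}{(d+1)^2}.
$$
There are $d(d+1)/2$ pairs, so some realization has no such pair. Halving these vectors and appending a zero coordinate gives a family to which Lemma 2 applies. Hence $g\ge1/(4aq)$, which is the second bound. ∎
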